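# The Label Cost of the Minimax Vote, with and without Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Balsubramani and Freund showed that an ensemble with known average error can be aggregated by a minimax vote that improves on the Gibbs classifier. We ask how closely the error of this vote can be matched from $m$ labels, by a learner that knows the unlabeled data and may abstain. Against the Gibbs classifiers of $H$ rules, abstention is known to give excess loss of order $(\log H)/m$. Against the vote, we prove a lower bound of order $\sqrt H/m$ for $H\le m$, tight up to a factor $\sqrt{\log(em/H)}$, and we find the exact order for $H\ge m$. We also find the exact order under a PAC-Bayes budget. It shows that no fixed abstention cost, however low, removes the square-root term from the PAC-Bayes guarantee for the vote.

## 1 Introduction

A weighted ensemble of binary classifiers assigns each example an average prediction $a\in[-1,1]$. The Gibbs classifier uses $a$ itself as a randomized label. Balsubramani and Freund [1] proved that when the test examples and the Gibbs error are known, the minimax prediction is instead $a/\tau$, clipped to $[-1,1]$, for a data-dependent threshold $\tau$. Threshold $1$ gives back the Gibbs classifier, and any benefit of voting comes from $\tau<1$.

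The Gibbs error must be estimated from labels. In [1] this adds a PAC-Bayes term of order $\sqrt{(KL+\log m)/m}$ to the guarantee, whether or not the predictor may abstain. Later work suggests that this is pessimistic. If abstaining is even slightly cheaper than guessing, a learner can match every Gibbs classifier at the fast rate $(\log H)/m$ [4, 5].

Can a learner have both the benefit of voting and the fast rate? We show that it cannot, and measure by how much:

- **A lower bound for every learner.** We construct an ensemble of decision stumps on which the vote beats a constant prediction, but no learner can recover more than a negligible part of this gain. The labels are noise-free, the unlabeled distribution is known, and the abstention cost is any positive constant.
- **The dependence on ensemble size.** Allowing any threshold below $1$ replaces $\log H$ by $\sqrt H$ in the fast rate. We give an algorithm that nearly matches this for $H\le m$, and matching bounds for $H\ge m$.
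- **The optimal PAC-Bayes rate.** We determine it up to constants, jointly in the sample size, the KL budget, the threshold and the discount for abstaining.

## 2 Preliminaries

We use the version of the game in [1] that has weighted test examples.

1. **Test set:** A finite set $\mathcal X$ with a probability distribution $r$. The learner knows both.

2. **Classifier ensemble:** A known finite set $\mathcal H$ of maps $\mathcal X\to\{-1,1\}$. A distribution $q$ on $\mathcal H$ has average prediction $a(x)=a_q(x)=\mathbb E_{h\sim q}h(x)$.

3. **Nature:** An unknown function $z:\mathcal X\to[-1,1]$. A labeled example has $x\sim r$ and $y\in\{-1,1\}$, with $\mathbb E[y\mid x]=z(x)$. The true correlation of $q$ is $\lambda=\mathbb E[ya]$.

4. **Learner:** It receives $m$ independent labeled examples and returns a randomized rule $\mathcal X\to\{-1,1,\perp\}$. A wrong label costs $1$ and an abstention costs $\alpha\in(0,\frac12]$. We write $\mathrm{loss}_\alpha$ for the expected cost on a fresh example, averaged also over the sample. Put $\gamma=1-2\alpha$. The case $\gamma=0$ is equivalent to forbidding abstention.

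5. **Benchmark:** The error that the minimax vote guarantees when it is told $\lambda$ exactly:
$$L(q)=\frac{1-V(q)}2,\qquad V(q)=\max_{g}\ \min_{z':\ \mathbb E[z'a]\ge\lambda}\mathbb E[z'g],$$
where $g$ and $z'$ range over maps $\mathcal X\to[-1,1]$.

6. **Threshold:** For $\lambda>0$, let $\tau(q)$ be the largest $\tau$ with $\mathbb E[|a|\mathbf 1\{|a|\ge\tau\}]\ge\lambda$. This is $|a_v|$ in the notation of [1], and the minimax vote is $\mathrm{clip}(a/\tau(q))$. For $\lambda\le0$, put $\tau(q)=\infty$.

All logarithms are natural. We use the solution of the game [1] in the following dual form, which is the slack function of [2].

**Lemma 1.** *Let $\ell(u)=\max\{0,\frac{1-u}2,-u\}$. Then $L(q)=\min_{\tau\in(0,\infty]}\mathbb E\,\ell(ya/\tau)$, and the minimum is attained at $\tau(q)$.*

Proofs of all statements are in the appendices.

## 3 Learning the Vote of a Finite Ensemble

For $\theta\in(0,1]$, define the minimax excess loss against votes with threshold at least $\theta$:
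$$R(m,H)=\sup_{\mathcal X,\,r,\,|\mathcal H|\le H}\ \inf_{\text{learner}}\ \sup_{z}\ \sup_{q:\ \tau(q)\ge\theta}\big(\mathrm{loss}_\alpha-L(q)\big).$$
As in [4, 5], only the learner may abstain, which strengthens the lower bounds.

Two boundary cases are known. For $H\le e^m$, the order of $R$ is $\sqrt{(\log H)/m}$ when $\alpha=\frac12$ and $\theta$ is fixed. It is $(\log H)/m$ when $\theta=1$ and $\alpha<\frac12$ is fixed. Our first result covers the remaining cases.

**Theorem 2.** *Fix $\theta\in(0,1)$ and $\alpha\in(0,\frac12)$. There are $c,C>0$, depending only on $\theta$ and $\alpha$, such that the following hold for all $m\ge1$ and $H\ge2$.*

1. *If $H\le m$, then*
$$c\,\frac{\sqrt H}{m}\ \le\ R(m,H)\ \le\ C\,\frac{\sqrt{H\log(em/H)}}{m}.$$
2. *If $H\ge m$, then*
$$c\,\min\Big\{1,\sqrt{\frac{\log(eH/m)}m}\Big\}\ \le\ R(m,H)\ \le\ C\,\min\Big\{1,\sqrt{\frac{\log(eH/m)}m}\Big\}.$$

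### 3.1 A Hard Instance

Fix $\alpha\in(0,\frac12]$, and set $\delta=\alpha/22$ and $Q=\lceil4/\delta\rceil$. The instance has two positive integer parameters, $s$ and $M$.

- The examples are uniform on the grid $\{-1,-1+\frac2Q,\dots,1\}^{sM}$.
- The ensemble consists of the constant $+1$ and the $2sMQ$ stumps $\pm\,\mathrm{sgn}(x_j-t_l)$, where $t_l=-1+\frac{2l-1}Q$ for $1\le l\le Q$. The average of $\mathrm{sgn}(x_j-t_l)$ over $l$ is exactly $x_j$.
- Split the coordinates into $s$ blocks of size $M$. Let $W$ be the set of unit vectors with exactly one nonzero entry, equal to $\pm1/\sqrt s$, in each block.
- Nature picks $w\in W$ and sets $y=-1$ exactly when $Z=\langle w,x\rangle$ lies in the slab $I=[\mu,\mu+\delta]$. The constant $\mu$ is chosen in Lemma 3.

The constant classifier has error $p=\Pr(Z\in I)$, which does not depend on $w$.

Put $\omega=\frac{1-\theta}{1+\theta}$. Let $q_w$ give weight $1-\omega$ to the constant classifier, and spread the rest evenly over the $sQ$ stumps $-\mathrm{sgn}(w_j)\,\mathrm{sgn}(x_j-t_l)$ with $w_j\ne0$. Its average prediction is
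$$a=1-\omega-\frac{\omega Z}{\sqrt s}. \tag{1}$$

With a suitable threshold, the vote predicts $+1$ for $Z<\mu$ and hedges slightly for $Z>\mu$. Hedging helps on the slab and hurts beyond it. Far out in the tail, even a thin slab outweighs everything beyond it, so the net effect is a gain.

**Lemma 3.** *There are $\mu,c_0>0$ and $s_0\ge1$, depending only on $\alpha$, such that for all $\theta\in(0,1)$, $s\ge s_0/\theta^2$, $M\geq 1$ and $w\in W$,*
$$\tau(q_w)\ge\theta\qquad\text{and}\qquad L(q_w)\le p-c_0\,\frac{1-\theta}{\theta\sqrt s}.$$

A learner can beat the constant classifier only at examples where the posterior probability of the slab exceeds $\alpha$. It may estimate $w$ roughly, but the slab is too thin for a rough estimate to locate. The vote's gain is itself small, so we need such examples to be very rare.

**Lemma 4.** *Let $b\ge1$ be an integer with $s\log(2M)\ge32\,b\log(72/\alpha)$, and let $w$ be uniform on $W$. Any rule chosen from a $b$-bit message about $w$, together with randomness independent of $w$, has expected loss at least $p-3\cdot2^{-b}$.*

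The unlabeled sample points are independent of $w$, so $m$ labels form an $m$-bit message. For the smallest ensembles, and again in Section 4, we also need a standard hypercube bound (compare [5, 19]).

**Lemma 5.** *For all integers $k,m\ge1$ there is an instance with $2^k$ classifiers on which every learner has, for some $z$ and some point mass $q$ with $\tau(q)=1$,*
$$\mathrm{loss}_\alpha-L(q)\ge\frac\alpha{64}\min\Big\{1,\sqrt{\frac km},\frac k{\gamma m}\Big\}.$$

### 3.2 A Near-Optimal Algorithm

Assume $\gamma>0$. For a real function $f$ and $t\in(0,1)$, let $\chi_t(f)$ be the rule that predicts $\mathrm{sgn}f$ where $|f|>1-t$ and abstains elsewhere. If $t$ is uniform and abstentions are replaced by coin flips, we recover the randomized prediction $\mathrm{clip}(f)$.

We learn each layer $\chi_t(f)$ separately. The discount for abstaining pays for approximating $f$ to accuracy proportional to $t$. So fine approximations are needed only for a small fraction of the layers. Each layer is handled by a variant of the forecaster of [5], in which the experts may also abstain, at a higher cost.

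**Lemma 6.** *Let $\alpha'=\frac12-\frac\gamma4$. For any finite family $\mathcal C$ of rules $\mathcal X\to\{-1,1,\perp\}$, there is a learner with*
$$\mathrm{loss}_\alpha\le\min_{\chi\in\mathcal C}\mathrm{loss}_{\alpha'}(\chi)+\frac{4\log|\mathcal C|}{\gamma m}.$$

**Algorithm:** Fix $t_0\in(0,1)$, and put $\zeta=\gamma/16$ and
$$N(t)=\Big\lceil\frac{2\log(2t^2/t_0^2)}{(\theta\zeta t)^2}\Big\rceil,\qquad \mathcal F_N=\Big\{\frac{h_1+\dots+h_N}{\theta N}:\ h_i\in\mathcal H\cup\{0\}\Big\}.$$
Draw $t$ uniformly from $(0,1)$. If $t<t_0$, abstain everywhere. Otherwise run the learner of Lemma 6 on $\{\chi_t(f):f\in\mathcal F_{N(t)}\}$.

**Analysis:** The excess loss is governed by the average entropy of the layers.

**Lemma 7.** *For every $z$ and every $q$ with $\tau(q)\ge\theta$, this algorithm satisfies*
$$\mathrm{loss}_\alpha\le L(q)+2t_0+\frac4{\gamma m}\int_{t_0}^1\log\binom{N(t)+H}{H}\,dt.$$

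Up to logarithms, the integrand is $\min\{H,t^{-2}\}$, whose integral has order $\sqrt H$. The main contribution comes from $t\approx H^{-1/2}$. This is also the size of the hedge in (1) when $M=1$.

### 3.3 Discussion

The closest results are those of Bousquet and Zhivotovskiy [4] for VC classes and of Neu and Zhivotovskiy [5] for finite classes. The extensions in [6, 7] allow experts with values in $[-1,1]$. The loss is linear on that interval, so they cover Gibbs classifiers but not clipped votes. Jiang [8] characterizes the rates with abstention when some classifier in the class is perfect. The margin lower bounds of [9] concern voting classifiers that cannot abstain.

For $H\le m$, the earlier lower bound [5] has order $(\log H)/m$. A clipped vote is a mixture of halfspaces in dimension $H$, so [4] gives an upper bound of order $H\log(em/H)/m$. The bound without abstention is $\sqrt{(\log H)/m}$. At $H=\sqrt m$, these leave the rate anywhere between $m^{-1}$ and $m^{-1/2}$, ignoring logarithms. Theorem 2 shows that it is $m^{-3/4}$.

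Fast rates under abstention are usually explained by an analogy with the squared loss [4, 5]. For that loss, convex aggregation costs $H/m$ up to an elbow at $H=\sqrt m$ [10]. The analogy fails for votes: the cost is about $\sqrt H/m$, and the elbow is at $H=m$.

Lemma 4 is related to the anti-concentration bounds for the Gap-Hamming problem [11, 12, 13], from which we take the idea of finding many nearly orthogonal vectors in any large set. Its small-ball step follows [14]. The sparse votes $\mathcal F_N$ come from Maurey's sampling argument, as used in [16].

**Stronger Benchmarks.** Letting the benchmark abstain [1, 3], or telling it the error of every classifier [2], can only lower it. Our lower bounds therefore hold for those games too.

**Active Learning.** Lemma 4 does not depend on how the $b$ bits are obtained. For fixed $\theta<1$, take $M=1$ and $s$ of order $\varepsilon^{-2}$. Then coming within $\varepsilon$ of the vote takes $\Omega(\varepsilon^{-2})$ labels, even if they are queried adaptively. Against the best single classifier, abstention can make active learning exponentially cheaper [18].

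## 4 Extension to a PAC-Bayes Budget

Now let the ensemble have any finite size and come with a known prior $q_0$. Define $R^{KL}(m,K)$ as we defined $R(m,H)$, with the restriction $KL(q\,\|\,q_0)\le K$ on $q$ in place of $|\mathcal H|\le H$.

**Theorem 8.** *For $m\ge1$, $K\ge1$, $\theta\in(0,1]$ and $\alpha\in(0,\frac12]$, let*
$$\Psi=\min\left\{1,\ \ \frac1\theta\sqrt{\frac{(1-\theta)K}m}+\min\Big\{\sqrt{\frac Km},\ \frac K{\gamma m}\Big\}\right\}.$$
*Then $c\,\Psi\le R^{KL}(m,K)\le40\,\Psi$, where $c>0$ depends only on a positive lower bound for $\alpha$.*

The lower bound again uses the instance of Section 3.1, in which $q_w$ has divergence $\omega\log(2M)$ from a prior that does not depend on $w$.

### 4.1 An Optimal Algorithm

We combine conservative multiplicative updates, as in Winnow [17], with abstentions that absorb their second-order cost, as in [5, 6].

**Algorithm:** Choose $\nu$ and $\eta>0$ in one of two ways:
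$$\text{(i)}\ \ \nu=1,\ \ \eta\le\theta/5;\qquad\qquad\text{(ii)}\ \ \nu=1-\theta,\ \ \eta\le\min\{\theta,\gamma\}/5.$$
Put $B=2\eta\theta-5\eta^2\nu$ and $G(u)=\big(\eta\theta-\log(\cosh\eta+u\sinh\eta)\big)_+$. Let $q_1$ be the mixture with weight $\frac12$ on $q_0$ and weight $\frac14$ on each constant classifier.

On the $i$th training example, if $G(y_ia_{q_i}(x_i))>0$, set $q_{i+1}(h)\propto q_i(h)e^{\eta y_ih(x_i)}$. Otherwise set $q_{i+1}=q_i$.

Finally, draw $i$ uniformly from $\{1,\dots,m\}$. At a test point $x$, abstain with probability $\min\{1,G(|a_{q_i}(x)|)/(\alpha B)\}$, and otherwise predict $\mathrm{sgn}\,a_{q_i}(x)$, breaking ties arbitrarily.

**Analysis:** Both choices satisfy the same bound.

**Lemma 9.** *For every $z$ and every $q$ with $\tau(q)\ge\theta$,*
$$\mathrm{loss}_\alpha\le\Big(1+\frac{5\eta\nu}\theta\Big)L(q)+\frac{KL(q\,\|\,q_0)+\log2}{\eta\theta m}.$$

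### 4.2 Discussion

The second summand in $\Psi$ is the cost of matching a Gibbs classifier, and abstention reduces it to order $K/m$. The first is the additional cost of voting. It does not involve $\gamma$, and it vanishes only at $\theta=1$. For fixed $\alpha<\frac12$ and $K/m\to0$, the fast rate survives exactly when $1-\theta=O(K/m)$.

The method of [1] plays the game with $\lambda$ lowered by $O(\sqrt{(K+\log m)/m})$. By inequality (2) below, this lowers the value by at most $1/\theta$ times as much. So when $\theta$ is bounded away from $1$, the only possible improvement in the worst-case order of that guarantee is to replace $K+\log m$ by $K$, even if abstention is allowed. The algorithm above achieves this without using the unlabeled data.

## 5 Conclusion

We have shown that the benefit of voting has a cost in labels that abstention cannot remove. Our bounds match up to constants under a KL budget, and for ensembles with $H\ge m$. For $H<m$, a factor $\sqrt{\log(em/H)}$ remains between them, and we have not determined whether it is necessary. All our guarantees are in expectation, the algorithm of Section 3.2 is not computationally efficient, and we have not optimized the constants as $\alpha\to0$.

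## References

[1] A. Balsubramani and Y. Freund. PAC-Bayes with minimax for confidence-rated transduction. arXiv:1501.03838, 2015.

[2] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. COLT, 2015.

[3] A. Balsubramani. Learning to abstain from binary prediction. arXiv:1602.08151, 2016.

[4] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

[5] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. COLT, 2020.

[6] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. NeurIPS, 2020.

[7] D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. A regret-variance trade-off in online learning. NeurIPS, 2022.

[8] Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.

[9] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. NeurIPS, 2019.

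[10] A. B. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[11] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[12] A. A. Sherstov. The communication complexity of gap Hamming distance. Theory of Computing, 2012.

[13] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. Chicago J. Theoret. Comput. Sci., 2012.

[14] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not., 2015.

[15] G. Livshyts, G. Paouris and P. Pivovarov. On sharp bounds for marginal densities of product measures. Israel J. Math., 2016.

[16] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Statist., 1998.

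[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

[18] N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. COLT, 2021.

[19] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. Ann. Statist., 2009.

## A Proofs

### Proof of Lemma 1

By the minimax theorem, $V(q)$ is the minimum of $\mathbb E|z'|$ over feasible $z'$. Since $|z'|\le1$, we have $|z'|\ge z'a/\tau-(|a|/\tau-1)_+$ pointwise. Hence, for every $\tau$,
$$V(q)\ge\frac\lambda\tau-\mathbb E\Big(\frac{|a|}\tau-1\Big)_+. \tag{2}$$
The right side equals $1-2\,\mathbb E\,\ell(ya/\tau)$, because $2\ell(u)=1-u+(|u|-1)_+$.

If $\lambda\le0$, then $z'=0$ gives equality at $\tau=\infty$. Otherwise let $\tau=\tau(q)$. Take $z'=\mathrm{sgn}\,a$ where $|a|>\tau$, and $z'=0$ where $|a|<\tau$. Where $|a|=\tau$, take the multiple of $\mathrm{sgn}\,a$ that makes $\mathbb E[z'a]=\lambda$. The multiplier lies in $[0,1]$ by the definition of $\tau(q)$, and this $z'$ gives equality in (2). ∎

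### Proof of Lemma 3

Define $\psi(u)$ to be $0$ for $u<\mu$, to be $u-\mu$ on $I$, and to be $-2(u-\mu)$ for $u>\mu+\delta$. Let $\sigma^2$ be the variance of one grid coordinate, and let $Z_\infty\sim N(0,\sigma^2)$. The substitution $u=\mu+\sigma^2v/\mu$ shows that $\mathbb E\psi(Z_\infty)$ is a positive multiple of
$$\int_0^\infty v\,e^{-v-\sigma^2v^2/(2\mu^2)}\Big(\mathbf 1\{v\le\delta\mu/\sigma^2\}-2\cdot\mathbf 1\{v>\delta\mu/\sigma^2\}\Big)dv.$$
By dominated convergence, this integral tends to $1$ as $\mu\to\infty$. Fix a $\mu>0$ for which it is positive, and put $c_0=\mathbb E\psi(Z_\infty)/8$.

The variable $Z$ is distributed as a normalized sum of $s$ independent grid coordinates, and $\mathbb EZ^2=\sigma^2$. The function $\psi$ grows linearly and has one discontinuity. By the central limit theorem and uniform integrability, there is $s_0\ge\max\{1,(\mu+\delta)^2\}$ with
$$\mathbb E\psi(Z)\ge4c_0\qquad\text{for all } s\ge s_0. \tag{3}$$
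Now let $s\ge s_0/\theta^2$. Whenever $Z\le\mu+\delta$, equation (1) gives $a\ge1-\omega-\omega\theta=\theta$.

*The threshold.* The quantity $|a|\mathbf 1\{|a|\ge\theta\}-ya$ is $0$ for $Z<\mu$, at least $2\theta$ for $Z\in I$, and at least $-\theta$ for $Z>\mu+\delta$. By (3), $\delta p\ge2\delta\Pr(Z>\mu+\delta)$. So this quantity has nonnegative mean, which gives $\tau(q_w)\ge\theta$.

*The value.* Let $\tau=1-\omega-\omega\mu/\sqrt s$, which lies in $[\theta,1-\omega]$, and put
$$D=1-\frac a\tau=\frac{\omega(Z-\mu)}{\tau\sqrt s}.$$
Then $\ell(ya/\tau)$ equals $0$ for $Z<\mu$, equals $1-D/2$ for $Z\in I$, and is at most $D$ for $Z>\mu+\delta$. By Lemma 1 and (3),
$$L(q_w)\le p-\frac{\omega\,\mathbb E\psi(Z)}{2\tau\sqrt s}\le p-\frac{2c_0\,\omega}{(1-\omega)\sqrt s}=p-c_0\frac{1-\theta}{\theta\sqrt s}.\qquad∎$$

### Proof of Lemma 4

We use the following theorem of Rudelson and Vershynin [14], with the constant from [15]. *If a random vector has independent coordinates with densities at most $\kappa$, then its orthogonal projection onto any $b$-dimensional subspace has density at most $(\sqrt2\,\kappa)^b$.*

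Call a sequence $w_1,\dots,w_b\in W$ *spread* if each term is at distance at least $\frac12$ from the span of the earlier ones.

*Step 1: few vectors lie near a subspace.* Fix $w'\in W$ and let $w$ be uniform on $W$. Then $s\langle w,w'\rangle$ is a sum of $s$ independent variables. Each takes the values $+1$ and $-1$ with probability $\frac1{2M}$ apiece, and is otherwise $0$. For $\xi=\frac14\log(2M)$,
$$\frac{\cosh\xi-1}M\le\frac{\xi^2e^\xi}{2M}=\xi^2e^{-3\xi}\le\frac\xi{3e}\le\frac\xi8.$$
The Chernoff bound gives $\Pr(\langle w,w'\rangle\ge\frac14)\le e^{-s\xi/4+s\xi/8}=(2M)^{-s/32}$.

For any unit vector $v$, two members of $W$ that each have inner product at least $0.8$ with $v$ have inner product at least $0.28$ with each other. So such members form at most a fraction $(2M)^{-s/32}$ of $W$.

Let $E$ be a subspace of dimension less than $b$. Its unit sphere has a $\frac14$-net of size at most $9^b$. If $\mathrm{dist}(w,E)<\frac12$, then some net point $v$ has $\langle w,v\rangle\ge\frac{\sqrt3}2\cdot\frac{31}{32}>0.8$. The fraction of such $w$ is therefore at most
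$$9^b(2M)^{-s/32}\le(\alpha/8)^b. \tag{4}$$

*Step 2: the slabs of a spread sequence have small intersection.* Let the rows of a matrix $A$ form a spread sequence. Then $\sqrt{\det AA^\top}\ge2^{-b}$. Let $u$ be uniform on $[-1/Q,1/Q]^{sM}$ and independent of $x$. The coordinates of $x+u$ are independent and uniform on $[-1-1/Q,\,1+1/Q]$. By the theorem above, the projection of $x+u$ onto the row space of $A$ has density at most $1$. So $A(x+u)$ has density at most $2^b$.

Each coordinate of $Au$ has mean absolute value at most $1/Q$, so $\|Au\|_1\le2b/Q\le b\delta/2$ with probability at least $\frac12$. If also $Ax\in I^b$, then $A(x+u)$ lies in the $\ell_1$ ball of radius $b\delta$ around the center of $I^b$. That ball has volume $(2b\delta)^b/b!\le(2e\delta)^b$. By independence,
$$\Pr_x(Ax\in I^b)\le2(4e\delta)^b\le2(\alpha/2)^b. \tag{5}$$

*Step 3: the posterior.* Fix the randomness that is independent of $w$. The message partitions $W$ into at most $2^b$ cells, and the posterior is uniform on the observed cell $S$. Let $P_S(x)$ be the fraction of $w\in S$ with $\langle w,x\rangle\in I$.

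Given $S$ and $x$, the outputs $+1$, $\perp$ and $-1$ have expected costs $P_S(x)$, $\alpha$ and $1-P_S(x)$. The first is smallest unless $P_S(x)>\alpha$. So the expected loss is at least $p-\Pr(P_S(x)>\alpha)$.

The power $P_S(x)^b$ is the probability that $b$ independent draws from $S$ all have $\langle w_i,x\rangle\in I$. By (4), these draws fail to be spread with probability at most $b(\alpha/8)^b\,|W|/|S|$. The cell $S$ has probability $|S|/|W|$. Summing over the cells and using (5),
$$\mathbb E\,P_S(x)^b\le2(\alpha/2)^b+2^b\,b\,(\alpha/8)^b\le3(\alpha/2)^b.$$
Markov's inequality gives $\Pr(P_S(x)>\alpha)\le3\cdot2^{-b}$. ∎

### Proof of Lemma 5

Put $\beta=\min\{1,\max\{2\gamma,\sqrt{k/m}\}\}$ and $\kappa=\frac12\min\{1,k/(m\beta^2)\}$. Take $k$ points of mass $\kappa/k$ each, and one further point at which the label and all classifiers are $+1$. The ensemble consists of all sign patterns on the $k$ points. Nature draws a uniform pattern $\sigma$ and sets $z_i=\beta\sigma_i$. The point mass on $\sigma$ has threshold $1$ and $L=\kappa(1-\beta)/2$.

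For predicting at point $i$, reveal all the other signs, and let $\hat\sigma$ be the posterior mean of $\sigma_i$. Since $\beta\ge\gamma$, the best conditional loss is
$$\frac{1-\max\{\gamma,\beta|\hat\sigma|\}}2\ge\frac{1-\beta}2+\frac{(\beta-\gamma)(1-|\hat\sigma|)}2.$$
Here $\mathbb E|\hat\sigma|$ is the total variation distance between the two possible laws of the sample. Their Hellinger affinity is at least $(1-\kappa\beta^2/k)^m\ge\frac12$. One minus the total variation distance is at least half the squared affinity, so $\mathbb E(1-|\hat\sigma|)\ge\frac18$.

The average excess loss is therefore at least $\kappa(\beta-\gamma)/16$. Finally, $\beta-\gamma\ge\alpha\beta$ and $\kappa\beta\ge\frac14\min\{1,\sqrt{k/m},k/(\gamma m)\}$. ∎

### Proof of Lemma 6

Run exponential weights on $\mathcal C$ through the sample, with uniform initial weights, abstention cost $\alpha'$ and rate $\eta=\gamma/4$. At a point $x$, let $p_+,p_-,p_\perp$ be the current weights of the three outputs. By symmetry assume $p_+\ge p_-$. Predict $+1$ with probability $p_+-p_-$, and abstain otherwise.

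Let $J$ be the loss of an expert drawn from the current weights. For either label, the learner's expected loss is
$$\mathbb EJ-\tfrac\gamma4p_\perp-\gamma p_-\ \le\ \mathbb EJ-\eta(p_\perp+p_-).$$
Let $D$ be $J$ minus the loss of predicting $+1$. Then $|D|\le1$ and $\Pr(D\ne0)\le p_\perp+p_-$. From $e^{-\eta D}\le1-\eta D+\eta^2D^2$ we get
$$-\tfrac1\eta\log\mathbb Ee^{-\eta J}\ \ge\ \mathbb EJ-\eta(p_\perp+p_-).$$
The left sides telescope over the $m$ rounds, and their sum is at most the total loss of any fixed expert plus $\eta^{-1}\log|\mathcal C|$. Return the rule used in a uniformly random round, and take expectations. ∎

### Proof of Lemma 7

Let $f=a/\tau(q)$. For $t\ge t_0$, build a random $f_t\in\mathcal F_{N(t)}$ from independent terms $h_i$. Each is drawn from $q$ with probability $\theta/\tau(q)$, and is $0$ otherwise. Then $\mathbb Ef_t=f$, and Hoeffding's inequality gives, for each $x$,
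$$\Pr\big(|f_t(x)-f(x)|>\zeta t\big)\le t_0^2/t^2.$$
The right side has integral at most $t_0$ over $[t_0,1]$.

Fix $(x,y)$ and put $\rho=(1-|f(x)|)_+$. The rule $\chi_t(f)$ abstains at $x$ exactly when $t\le\rho$. Its loss with abstention cost $\alpha'$, integrated over $t\in(0,1)$, is therefore
$$\frac{1-y\,\mathrm{clip}(f(x))}2-\frac{\gamma\rho}4\ \le\ \ell(yf(x))-\frac{\gamma\rho}4.$$

Suppose that $|f_t(x)-f(x)|\le\zeta t$ but $\chi_t(f_t)$ and $\chi_t(f)$ differ at $x$. Then $\big||f(x)|-(1-t)\big|\le\zeta t$, which forces $t\in[\frac\rho{1+\zeta},\frac\rho{1-\zeta}]$. This interval has length at most $4\zeta\rho=\gamma\rho/4$. All losses lie in $[0,1]$, so by Lemma 1,
$$\int_{t_0}^1\mathbb E\,\mathrm{loss}_{\alpha'}(\chi_t(f_t))\,dt\le L(q)+t_0.$$
Apply Lemma 6 for each $t\ge t_0$, bounding the minimum by the mean over $f_t$ and using $|\mathcal F_N|\le\binom{N+H}H$. The layers $t<t_0$ add at most $t_0$. ∎

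### Proof of Theorem 2

All constants in this proof depend only on $\theta$ and $\alpha$.

**Lower bound.** Let $A_0=\max\{s_0/\theta^2,\,32\log(72/\alpha)\}$. Given $b$ and $M$, put $s=\lceil A_0\max\{1,b/\log(2M)\}\rceil$, so that $s\le3A_0b$. Lemmas 3 and 4 both apply, and the ensemble has at most $7QA_0bM$ members. The gain in Lemma 3 is
$$\Delta=c_0\frac{1-\theta}{\theta\sqrt s}\ge c\min\Big\{1,\sqrt{\frac{\log(2M)}b}\Big\}.$$
Choose an integer $b_0\ge6$ such that $4\cdot2^{-b}\le\Delta/2$ for all $b\ge b_0$ and all $M$. Put $C_1=7QA_0b_0$.

*Case $H\ge C_1m$.* Take $b=b_0m$ and $M=\lfloor H/(C_1m)\rfloor$. By the two lemmas, the excess loss averaged over $w$ is at least $\Delta/2$. This suffices because $\log(2M)\ge c\log(eH/m)$.

*Case $C_1\le H<C_1m$.* Take $n=\lfloor H/C_1\rfloor$, $b=b_0n$ and $M=1$. Give the grid total mass $\kappa=n/m$, and put the remaining mass on a new point at which the label and all classifiers are $+1$. This point contributes zero to both computations in the proof of Lemma 3. So $\tau(q_w)\ge\theta$ and $L(q_w)\le\kappa(p-\Delta)$.

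More than $b$ sample points fall in the grid with probability at most $(en/b)^b\le2^{-b}$. Otherwise, given the sample points, the labels form a message of at most $b$ bits. By Lemma 4, the average loss is at least $\kappa(p-4\cdot2^{-b})$. The excess is therefore at least $\kappa\Delta/2\ge c\sqrt H/m$. This has the claimed order both for $H\le m$ and for $m\le H<C_1m$.

*Case $H<C_1$.* Lemma 5 with $k=1$ gives $c/m$, which has the claimed order.

**Upper bound.** We have $\log\binom{N+H}H\le\Phi(N)$, where
$$\Phi(N)=N\log(1+H/N)+H\log(1+N/H).$$
This function is increasing and concave with $\Phi(0)=0$, so $\Phi(CN)\le C\Phi(N)$ for $C\ge1$. Also $N(t)\le C\,t^{-2}\log(et/t_0)$ on $[t_0,1]$.

*Case $H\le m$.* Put $\Lambda=\log(em/H)$ and $t_0=\sqrt H/m$, and substitute $t=u\sqrt{\Lambda/H}$. Then
$$\log(et/t_0)=\Lambda+\tfrac12\log\Lambda+\log u\le2\Lambda\max\{1,\sqrt u\}.$$
So $N(t)\le CHv(u)$, where $v(u)=\max\{u^{-2},u^{-3/2}\}$. The integral in Lemma 7 is at most
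$$C\sqrt{H\Lambda}\int_0^\infty\Big[v(u)\log\Big(1+\frac1{v(u)}\Big)+\log(1+v(u))\Big]du.$$
This last integrand is $O(\log(1/u))$ near $0$ and $O(u^{-3/2}\log u)$ near infinity, so its integral is a finite absolute constant. The excess loss is at most $C\sqrt{H\Lambda}/m$.

*Case $H\ge m$.* Put $\Lambda=\log(eH/m)$ and $t_0=\sqrt{\Lambda/m}$. We may assume $t_0<1$, since the excess loss never exceeds $1$. Substitute $t=ut_0$ with $u\ge1$. Then $N(t)\le CN_*$, where $N_*=(m/\Lambda)u^{-3/2}$, and
$$\Phi(N_*)\le N_*\big(1+\log(2H/N_*)\big)=N_*\big(\Lambda+\log(2\Lambda)+\tfrac32\log u\big)\le2m\,u^{-3/2}(1+\log u).$$
The integral in Lemma 7 is at most $Cmt_0$, so the excess loss is at most $Ct_0$. ∎

## B Proofs for the PAC-Bayes Budget

### Proof of Lemma 9

Note that $B\ge\eta\theta$. We first show that, for $u\in[0,1]$,
$$G(-u)+\frac{1-\alpha}\alpha\,G(u)\ge B. \tag{6}$$
Dropping the positive parts, and using $\sinh^2\eta\le\frac54\eta^2$ for $\eta\le\frac15$,
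$$G(u)+G(-u)\ge2\eta\theta-\log\big(1+(1-u^2)\sinh^2\eta\big)\ge2\eta\theta-\tfrac54\eta^2(1-u^2).$$
This proves (6) for choice (i). For choice (ii), observe that
$$\log(\cosh\eta+u\sinh\eta)=\eta+\log\Big(1-\frac{(1-u)(1-e^{-2\eta})}2\Big)\le\eta-\frac{\eta(1-u)}2.$$
It follows that $1-u\le2(1-\theta)+2G(u)/\eta$. Hence
$$\tfrac54\eta^2(1-u^2)\le5\eta^2(1-\theta)+5\eta\,G(u).$$
Now (6) follows from $1+5\eta\le1+\gamma\le\frac{1-\alpha}\alpha$.

Next we claim that the rule built from $q_i$ has expected loss at most $G(ya_{q_i}(x))/B$ at every $(x,y)$. Put $u=|a_{q_i}(x)|$.

- If the predicted sign is right, the loss is $\min\{\alpha,G(u)/B\}$.
- If it is wrong and the rule abstains surely, the loss is $\alpha\le G(u)/B\le G(-u)/B$.
- Otherwise the loss is $1-\frac{1-\alpha}{\alpha B}G(u)$, which is at most $G(-u)/B$ by (6).

Let $\tau=\tau(q)$. Let $q'$ be the mixture with weight $\theta/\tau$ on $q$ and the rest split evenly between the two constant classifiers. Then $a_{q'}=\theta a_q/\tau$, and convexity gives $KL(q'\|q_1)\le KL(q\|q_0)+\log2$.

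Write $u_i=y_ia_{q_i}(x_i)$. The normalizer of an update is $\cosh\eta+u_i\sinh\eta$. So on a round with an update,
$$KL(q'\|q_i)-KL(q'\|q_{i+1})=G(u_i)-\eta\theta\Big(1-\frac{y_ia_q(x_i)}\tau\Big)\ge G(u_i)-2\eta\theta\,\ell\Big(\frac{y_ia_q(x_i)}\tau\Big).$$
The outer inequality also holds on the other rounds, where $G(u_i)=0$. Sum over $i$, take expectations and apply Lemma 1 to get
$$\mathrm{loss}_\alpha\le\frac{2\eta\theta}B\,L(q)+\frac{KL(q\|q_0)+\log2}{Bm}.$$
Finally, $2\eta\theta/B=1+5\eta^2\nu/B\le1+5\eta\nu/\theta$. ∎

### Proof of Theorem 8

Write $U=\theta^{-1}\sqrt{(1-\theta)K/m}$.

**Upper bound.** Let $\bar\eta$ be the largest permitted rate, and take $\eta=\min\{\bar\eta,\sqrt{K/(\nu m)}\}$. Since $L(q)\le\frac12$, Lemma 9 bounds the excess loss by
$$\frac5\theta\sqrt{\frac{\nu K}m}+\frac{2K}{\theta\bar\eta m}.$$
The excess is also at most $1$. So choice (i) gives $15\min\{1,\theta^{-1}\sqrt{K/m}\}$, which is at most $22\Psi$ when $\theta<\frac12$. When $\theta\ge\frac12$, choice (i) gives $30\sqrt{K/m}$, and choice (ii), available for $\gamma>0$, gives $5U+40K/(\gamma m)$. The better choice gives at most $40\Psi$.

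**Lower bound.** Suppose $\alpha\ge\alpha_0>0$, and let constants depend only on $\alpha_0$. Lemma 5, with $k=\lfloor K/\log2\rfloor\ge K/2$ and the uniform prior, gives
$$R^{KL}(m,K)\ge c\min\Big\{1,\sqrt{\frac Km},\frac K{\gamma m}\Big\}\ge c\min\Big\{1,\frac Km\Big\}.$$
It remains to prove $R^{KL}(m,K)\ge c\min\{1,U\}$. If $\theta\ge\frac12$ and $1-\theta\le K/m$, then $U\le2K/m$ and we are done. In every other case,
$$T:=\min\{1-\theta,U\}\ge\tfrac12\min\{1,U\}\ge\frac1{2m}.$$

Losses increase with $\alpha$, so we may use the instance of Section 3.1 built for $\alpha_0$. Let $q_0$ put weight $1-\omega$ on the constant classifier and spread $\omega$ evenly over all the stumps. Take $M=\lfloor e^{K/\omega}/2\rfloor\ge1$. Then $K/(2\omega)\le\log(2M)\le K/\omega$, and so
$$KL(q_w\|q_0)=\omega\log(2M)\le K.$$
For an integer $b_0$ to be chosen, put $b=b_0m$ and
$$s=\Big\lceil\max\Big\{\frac{s_0}{\theta^2},\ \frac{64\,b\,\omega\log(72/\alpha_0)}K\Big\}\Big\rceil.$$
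Lemmas 3 and 4 both apply. Since $\omega\le1-\theta$ and $2^{-b_0m}\le2^{-b_0}/m$, the excess loss averaged over $w$ is at least
$$c_0\frac{1-\theta}{\theta\sqrt s}-3\cdot2^{-b_0m}\ \ge\ \Big(\frac{c}{\sqrt{b_0}}-6\cdot2^{-b_0}\Big)T,$$
where $c$ does not depend on $b_0$. A large enough constant $b_0$ makes the coefficient positive. ∎
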